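# On Best Responses and Parallel Rounds for Zero-Sum Games

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many rounds of parallel best-response queries are needed to solve a zero-sum game to accuracy $\varepsilon$. Multiplicative weights takes about $\varepsilon^{-2}$ rounds. When the responding player has $N$ actions and polynomially many queries are allowed per round, we show that the optimal number is $\min\{\varepsilon^{-2},\,\varepsilon^{-1}(\log N)^{1/4}\}$ up to logarithmic factors, provided both action sets are large enough. The algorithm uses the Dirichlet proxies with which Biggs, Zantedeschi and Guedj (2022) de-randomised majority votes. The lower bound holds for every randomised algorithm.

## 1 Introduction

Many learning algorithms solve a zero-sum game in which one player has too many actions to list, but can compute a best response to any mixed strategy of the other. Maximising the margin of a voting classifier has this form (Schapire et al., 1998; Warmuth et al., 2006). So do reductions for fair classification (Agarwal et al., 2018) and double-oracle methods in multi-agent learning (McMahan et al., 2003; Lanctot et al., 2017). Each best response requires training a model. Many models can be trained at once, so the main obstacle to speed is the number of *rounds* that must follow one another.

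Against an opponent with $m$ actions, multiplicative weights finds an $\varepsilon$-equilibrium in $O(\varepsilon^{-2}\log m)$ rounds (Freund and Schapire, 1999). Karbasi and Larsen (2024) asked whether the corresponding bound for boosting can be reduced by parallel queries. Lyu et al. (2024) showed that it cannot without exponentially many of them. Their oracle, however, deliberately returns responses that are merely adequate. This leaves open what can be achieved with *best* responses.

Our approach comes from generalisation theory. Biggs et al. (2022) bound the risk of a majority vote with weights $\theta$ by passing to a random proxy $\xi\sim\mathrm{Dir}(K\theta)$ and then de-randomising. The cost of doing so does not depend on the dimension of the simplex. We apply such a proxy to the mixed strategy that is sent to the oracle.

**Our contribution.** We give an algorithm that takes $\tilde O(\varepsilon^{-1}(\log N)^{1/4})$ rounds of $\tilde O(\varepsilon^{-3})$ queries. To our knowledge, it is the first to improve polynomially on $\varepsilon^{-2}$ in this model with polynomially many queries and only logarithmic dependence on $m$. We also prove that the better of this algorithm and multiplicative weights is optimal, up to logarithmic factors.

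**Outline.** We next fix the model and summarise the results. Section 2 reviews earlier work. Section 3 states the theorems and proves the upper bound. Section 4 compares the rates and Section 5 concludes. The appendices contain the remaining proofs, including that of the lower bound.

### 1.1 Notation and setting

A game is a non-empty compact set $\mathcal A\subset[-1,1]^m$ of *rows*, with $m\ge3$ *columns*. Let $\Delta^m$ be the simplex, and put
$$f(w):=\max_{a\in\mathcal A}a\cdot w,\qquad \mathrm{val}:=\min_{\theta\in\Delta^m}f(\theta)=\max_{\bar a\in\operatorname{conv}\mathcal A}\min_j\bar a_j .$$
Given $\theta\in\Delta^m$, the *best-response oracle* returns a row $a$ with $a\cdot\theta=f(\theta)$. An algorithm submits a batch of queries in each round, depending on all earlier answers. It has no other access to $\mathcal A$. We count oracle calls only, and allow exact real arithmetic.

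A strategy $\theta$ is *$\varepsilon$-optimal* if $f(\theta)\le\mathrm{val}+\varepsilon$. A *mixture* $\bar a$ is a convex combination of returned rows. It is $\varepsilon$-optimal if $\min_j\bar a_j\ge\mathrm{val}-\varepsilon$.

The algorithm is given a number $V\ge1$ such that $\mathcal A$ is covered by at most $e^V$ sup-norm balls of radius $\varepsilon/100$, with centres in $[-1,1]^m$. For a game with $N\ge3$ rows, one can take $V=\log N$.

We write $\odot$ for the coordinatewise product, $\mathbf 1$ for the all-ones vector and $H$ for entropy. The squared Hellinger distance is $h^2(v,v'):=\sum_j(\sqrt{v_j}-\sqrt{v'_j})^2$. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\log(m/\varepsilon)$.

### 1.2 Overview of results

Allow a sufficiently large polynomial number of queries per round, in $m$ and $1/\varepsilon$. Theorems 1 and 3, together with multiplicative weights, show that the optimal number of rounds is
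$$\tilde\Theta\Big(\min\Big\{\frac1{\varepsilon^2},\ \frac{V^{1/4}}{\varepsilon}\Big\}\Big).\tag{1}$$
The upper bound holds for all parameters. The lower bound holds when $V$ exceeds a fixed power of $\log(m/\varepsilon)$ and $m\ge\exp(C\log^2(1/\varepsilon))$. If $V$ is at least a fixed power of $1/\varepsilon$, polynomially many columns suffice.

The exponent $1/4$ comes from balancing two costs. A more concentrated proxy is cheaper to de-randomise. A less concentrated proxy lets a single batch of answers describe a larger set of strategies.

## 2 Background

### 2.1 Best responses and parallel boosting

Klein and Young (2015) showed that order $\varepsilon^{-2}\log m$ oracle calls can be necessary in total. This does not constrain the number of rounds when batches are large. Faster rates are known when one can multiply by the whole payoff matrix (Nesterov, 2005; Karmarkar et al., 2026). A best-response oracle does not provide these products.

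The round complexity of boosting was studied by Long and Servedio (2013), Karbasi and Larsen (2024), Lyu et al. (2024) and da Cunha et al. (2024). There the oracle may return any voter with advantage $\gamma$ from a class of VC dimension $d$. Dividing the number of rounds by $R$ then costs $\exp(\Theta(dR))$ calls per round, within the parameter ranges of those papers. The algorithms of Lyu et al. and da Cunha et al. query bootstrap samples and reuse the answers for several updates.

**Our contributions.** We also reuse answers to randomised queries. Exact responses, however, are subgradients of the convex function $f$, and this permits a polynomial speed-up with polynomially many calls. Our lower bound needs a new construction, since an exact oracle cannot choose to withhold a good row.

### 2.2 Parallel convex optimisation

The study of parallel queries to a convex function goes back to Nemirovski (1994). Lower bounds beyond Euclidean geometry were given by Diakonikolas and Guzmán (2020). Upper bounds combine random smoothing with acceleration (Duchi et al., 2012; Bubeck et al., 2019). We borrow from this literature the ideas of optimising over a small ball in each round (Carmon et al., 2020) and of doing so by importance weighting (Carmon et al., 2023). Applied to $f$ on the simplex, these methods give bounds that grow polynomially with $m$.

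Our outer loop is an accelerated level method in the spirit of Lan (2015), with queries near a running average as in Cutkosky (2019). Its maximum-entropy step is that of TotalBoost (Warmuth et al., 2006).

**Our contributions.** We use multiplicative noise, so every query remains a mixed strategy. The noise must then change as the strategy moves. We show that these changes cost nothing, and we bound the cost of columns that have only recently gained weight.

### 2.3 Dirichlet proxies

Zantedeschi et al. (2021) introduced majority votes with Dirichlet weights. Biggs et al. (2022) showed that the error of the fixed vote $\theta$ is at most the $\gamma$-margin loss of $\xi\sim\mathrm{Dir}(K\theta)$ plus $e^{-4(K+1)\gamma^2}$. The aggregation property of the Dirichlet distribution keeps the dimension out of this penalty. Dirichlet perturbations have also been used in online forecasting (Dewasurendra, 2026).

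We use the proxy in unnormalised form. For a *shape* $\alpha\in\mathbb R_{>0}^m$, let $G$ have independent coordinates with $\alpha_jG_j\sim\mathrm{Gamma}(\alpha_j,1)$, so that $\mathbb EG=\mathbf 1$. If $\alpha=K\theta$, then $\theta\odot G$ has law $\mathrm{Dir}(K\theta)$ after normalisation. For $w\in\mathbb R^m_{>0}$ define
$$F_\alpha(w):=\mathbb E f(w\odot G),\qquad A_\alpha(w):=\mathbb E\,a(w\odot G),$$
where $a(\cdot)$ is the best response. This response is almost surely unique, because the convex function $f$ is differentiable almost everywhere.

**Our contributions.** The gradient of $F_\alpha$ need not be a mixture of rows, whereas $A_\alpha$ is one. Theorem 4 shows that $A_\alpha$ can replace the gradient at a cost that depends on $V$ but not on $m$. It also uses aggregation to compare different shapes.

## 3 Main results

**Theorem 1.** *Let $\varepsilon,\delta\in(0,1)$. There is a randomised algorithm that uses*
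$$O\Big(\frac{V^{1/4}}{\varepsilon}\log^{5/2}\frac{mV}{\varepsilon}\Big)\ \text{ rounds of }\ O\Big(\frac{\log m}{\varepsilon^3}\log\frac2\delta\Big)\ \text{ queries},$$
*and with probability at least $1-\delta$ returns $\theta\in\Delta^m$ and a mixture $\bar a$ with $f(\theta)-\min_j\bar a_j\le\varepsilon$.*

For a sample $(x_j,y_j)_{j\le m}$ and a class $\mathcal H$ of binary voters, take the rows to be $(y_jh(x_j))_j$ for $h\in\mathcal H$. A best response is then a weighted empirical risk minimiser, and $\min_j\bar a_j$ is the minimum margin of a vote. Sauer's lemma allows $V=d\log(em)$ when $\mathcal H$ has VC dimension $d\ge1$.

**Corollary 2.** *A voting classifier whose minimum margin is within $\varepsilon$ of the optimum can be found, with probability $0.99$, in $\tilde O(d^{1/4}/\varepsilon)$ rounds of $\tilde O(\varepsilon^{-3})$ empirical risk minimisations on reweightings of the sample.*

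### 3.1 A matching lower bound

**Theorem 3.** *There are universal constants $c,C>0$ with the following property. Let $\varepsilon\le1/100$ and $Q\ge1$, and put $\lambda:=\lceil5\log(Q/\varepsilon)\rceil$. Let $B\in[2,1/\varepsilon]$ be an integer and let $V\ge CB\lambda^4$. Then there is $m\le\lambda\,\varepsilon^{-26\log(1/\varepsilon)/\log B}$ such that, for every randomised algorithm using fewer than*
$$c\,\min\Big\{\frac1{\varepsilon^2},\ \frac{(V/\lambda)^{1/4}}{\varepsilon}\Big\}$$
*rounds of $Q$ queries, each of the following holds for some game with $m$ columns and at most $e^V$ rows:*

1. *the algorithm finds an $\varepsilon$-optimal strategy with probability at most $1/20$;*
2. *the algorithm finds an $\varepsilon$-optimal mixture with probability at most $1/20$.*

Duplicating columns extends the result to larger $m$. Taking $B=2$ gives the lower bound in (1), and taking $B$ to be a small power of $1/\varepsilon$ makes $m$ polynomial. The algorithm sees whole rows, so it can compute the column player's best response to any mixture for free. The theorem therefore covers parallel double-oracle methods.

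The proof is in Appendix B. It builds a block of columns that takes $n\approx\sqrt{V/\lambda}$ rounds to solve and is worth $1/\sqrt n$ per unit of weight. It then links $M$ such blocks so that they must be solved in order. The linked game takes $Mn$ rounds at accuracy about $1/(M\sqrt n)$.

### 3.2 The algorithm

The basic procedure tests a level $\ell\in[-1,1]$. It has integer parameters $T$ and $Q$, and uses
$$\rho^2:=\frac{\log m}{T},\qquad \kappa:=\frac{\sqrt V}{\rho^2},\qquad \eta:=\sqrt{\frac{\log m}{8Q}}.$$
It keeps a vector $X$, initially $\mathbf 1/m$, and a convex set $\mathcal C$, initially $\Delta^m$. Each round proceeds as follows.

1. Let $v$ be the maximum-entropy point of $\mathcal C$, and set
$$\mathcal V:=\{v'\in\Delta^m:h^2(v',v)\le\rho^2\},\qquad Z:=X+v/2,\qquad\alpha:=\kappa Z.$$
Call column $j$ *settled* if $Z_j\ge5\sqrt V\,v_j$. For $v'\in\mathcal V$, let $u(v')_j$ be the point of $[v_j/2,\,3v_j/2]$ nearest to $v'_j$ if $j$ is settled. Otherwise let $u(v')_j:=v_j$.

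2. Draw independent $G^1,\dots,G^Q$ with shape $\alpha$. Query the normalised vectors $(X+v)\odot G^q$, and call the answers $a^q$. Each query is thus a draw from $\mathrm{Dir}(\kappa Z)$, rescaled by coordinate factors in $[1,2]$.

3. For $q=1,\dots,Q$, with no further queries, compute
$$v^q:=\operatorname*{argmin}_{v'\in\mathcal V}\Big\{\eta\sum_{r<q}g^r\cdot v'-H(v')\Big\},\qquad u^q:=u(v^q),\qquad g^q:=\omega^q\,(a^q-\ell\mathbf 1).$$
Here $\omega^q$ is the density of $(X+u^q)\odot G$ relative to that of $(X+v)\odot G$, evaluated at $(X+v)\odot G^q$. Lemma 7 gives its formula.

4. Let $\bar g:=Q^{-1}\sum_qg^q$.
   - *Advance.* If $\min_{v'\in\mathcal V}\bar g\cdot v'\le0$, add $Q^{-1}\sum_qu^q$ to $X$. After the $T$-th advance, return $\theta:=X/\|X\|_1$.
   - *Cut.* Otherwise intersect $\mathcal C$ with $\{\theta:\bar g\cdot\theta\le0\}$. If $\mathcal C$ becomes empty, return a mixture with $\min_j\bar a_j>\ell$.

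The mixture in the last step exists. If $\mathcal C$ is empty, the minimax theorem gives a convex combination of the cut vectors $\bar g$ whose coordinates are all positive. This combination is a non-negative combination of vectors $a-\ell\mathbf 1$ with $a$ a returned row, and normalising its coefficients gives $\bar a$.

### 3.3 Proof of main results

The main tool is the following de-randomisation theorem.

**Theorem 4.** *Let $\alpha,X\in\mathbb R^m_{>0}$ and $u\in\mathbb R^m_{\ge0}$.*

(a) *$F_\alpha$ is convex, and $f(X)\le F_\alpha(X)\le\|X\|_1$.*

(b) *If $\alpha'\ge\alpha$ coordinatewise, then $F_{\alpha'}(X)\le F_\alpha(X)$.*

(c) *We have*
$$F_\alpha(X+u)\le F_\alpha(X)+A_\alpha(X+u)\cdot u+\sqrt{2V\sum_j\frac{u_j^2}{\alpha_j}}+\frac{\varepsilon}{50}\|u\|_1 .$$

We also use two standard facts. First, let $v$ maximise entropy over a closed convex set $\mathcal C\subset\Delta^m$. The Pythagorean inequality (Csiszár, 1975) gives, for every $v'\in\mathcal C$,
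$$h^2(v',v)\le\mathrm{KL}(v',v)\le H(v)-H(v').\tag{2}$$
Second, step 3 is follow-the-regularised-leader on the convex set $\mathcal V$, with a regulariser that is $1$-strongly convex in $\ell_1$. Hence, for arbitrary vectors $g^q$ (see Orabona, 2019),
$$\sum_qg^q\cdot v^q-\min_{v'\in\mathcal V}\sum_qg^q\cdot v'\le\frac{\log m}\eta+\frac\eta2\sum_q\|g^q\|_\infty^2.\tag{3}$$

The next lemma controls one round. Its error is measured by
$$\chi:=\sum_j v_j^2/Z_j .$$

**Lemma 5.** *Fix a round and $v'\in\mathcal V$, and let $u=u(v')$. The density $\omega$ of $(X+u)\odot G$ relative to $(X+v)\odot G$ has second moment at most $4$ under the latter law. Moreover,*
$$\|u-v'\|_1\le10\rho^2+5V^{1/4}\rho\sqrt\chi .$$

*Proof.* Put $\delta_j:=|\sqrt{v'_j}-\sqrt{v_j}|$, so that $\sum_j\delta_j^2\le\rho^2$. The number $u_j$ lies between $v_j$ and $v'_j$, and $u_j\le3v_j/2$. Since $(1+\sqrt{3/2})^2\le5$, we get $(u_j-v_j)^2\le5v_j\delta_j^2$.

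Let $b_j:=(u_j-v_j)/(X_j+v_j)$. Then $|b_j|\le1/2$, and $b_j=0$ unless $j$ is settled. Therefore
$$\sum_j\alpha_jb_j^2\le\kappa\sum_{j\text{ settled}}\frac{5v_j\delta_j^2}{Z_j}\le\frac{\kappa\rho^2}{\sqrt V}=1.$$
Lemma 7 now gives $\mathbb E\omega^2\le e^{4/3}\le4$.

For the second claim, note that $|u_j-v'_j|\le|v_j-v'_j|$ for every $j$. There are two cases.

- If $v'_j\notin[v_j/2,3v_j/2]$, then $\sqrt{v'_j}+\sqrt{v_j}\le10\delta_j$, so $|v_j-v'_j|\le10\delta_j^2$.
- Otherwise $|v_j-v'_j|\le\sqrt{5v_j}\,\delta_j$, and $u_j=v'_j$ if $j$ is settled.

Every unsettled column has $v_j\le5\sqrt V\,v_j^2/Z_j$, so these columns have total $v$-mass at most $5\sqrt V\chi$. Summing over $j$ and applying Cauchy–Schwarz finishes the proof. ∎

A single value of $\chi$ can be of order one, but the sum over all advances is only polylogarithmic. Write $v_t,Z_t,\alpha_t,\chi_t$ for the quantities used in the $t$-th advance, and $X_t$ for the value of $X$ after it. Since $u(v')\ge v/2$,
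$$X_{t-1}\le Z_t\le X_t,\qquad\text{and hence}\qquad\alpha_1\le\alpha_2\le\cdots.\tag{4}$$

**Lemma 6.** *Let $J:=\lfloor\log_2T\rfloor+1$. If $T$ advances occur, then $\sum_{t=1}^T\chi_t\le8J^2\log m\,\log(2mT)$.*

*Proof.* By (4), for every column $j$,
$$\frac{v_{t,j}}{2Z_{t,j}}=1-\frac{X_{t-1,j}}{Z_{t,j}}\le\log\frac{X_{t,j}}{X_{t-1,j}}.$$
We have $X_{0,j}=1/m$ and $X_{T,j}\le2T$. Summing over $t$ gives
$$\sum_t\chi_t\le2\log(2mT)\sum_j\max_tv_{t,j}.$$

We bound the last sum by Rademacher–Menshov chaining. Let $v_0$ be uniform. For an interval $I=[s,t]$ with integer endpoints, put $d_{I,j}:=\sqrt{v_{t,j}}-\sqrt{v_{s,j}}$. The sets $\mathcal C$ are nested, so (2) gives $\sum_jd_{I,j}^2\le H(v_s)-H(v_t)$.

Each $[0,t]$ splits into at most $J$ dyadic subintervals of $[0,T]$. By Cauchy–Schwarz,
$$\max_td_{[0,t],j}^2\le J\sum_{I\text{ dyadic}}d_{I,j}^2 .$$
Now sum over $j$. At each of the $J$ scales the entropy differences telescope to at most $\log m$. Thus $\sum_j\max_tv_{t,j}\le2+2J^2\log m\le4J^2\log m$. ∎

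*Proof of Theorem 1.* We first analyse one level $\ell$.

*Number of rounds.* A cut removes all of $\mathcal V$ from $\mathcal C$. If $\mathcal C$ remains non-empty, (2) shows that the entropy of $v$ falls by more than $\rho^2$. There are therefore at most $\log m/\rho^2+1=T+1$ cuts, and at most $3T$ rounds in all.

*Sampling error.* Fix a round. The point $v^q$ depends only on the earlier rounds and on $G^1,\dots,G^{q-1}$. Conditionally on these, Lemma 5 gives
$$\mathbb Eg^q=\hat g^q:=A_\alpha(X+u^q)-\ell\mathbf 1,\qquad\mathbb E\|g^q\|_\infty^2\le16.$$
Define the error of the round as
$$e:=\frac{\log m}{\eta Q}+\frac{\eta}{2Q}\sum_q\|g^q\|_\infty^2+\Big|\frac1Q\sum_q(\hat g^q-g^q)\cdot v^q\Big|.$$
The last sum has martingale increments of variance at most $16$. Hence
$$\mathbb Ee\le2\sqrt{8\log m/Q}+4/\sqrt Q\le10\sqrt{\log m/Q}.$$
Take $Q:=\lceil6000^2\varepsilon^{-2}\log m\rceil$, and call the run *good* if the errors of all its rounds sum to at most $0.05\,\varepsilon T$. By Markov's inequality, a run is good with probability at least $0.9$. In an advance, (3) gives
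$$\frac1Q\sum_q\hat g^q\cdot v^q\le\min_{v'\in\mathcal V}\bar g\cdot v'+e\le e.\tag{5}$$

*Potential.* Suppose that $T$ advances occur. Put $\alpha_0:=\alpha_1$ and
$$\Phi_t:=F_{\alpha_t}(X_t)-\ell\|X_t\|_1,$$
so that $\Phi_0\le2$. Consider the $t$-th advance. By convexity, $F_{\alpha_t}(X_t)\le Q^{-1}\sum_qF_{\alpha_t}(X_{t-1}+u^q)$. We apply Theorem 4(c) to each term.

Since $u^q\le3v_t/2$, the square root in Theorem 4(c) is at most
$$\tfrac32\sqrt{2V\chi_t/\kappa}\le3V^{1/4}\rho\sqrt{\chi_t},$$
and its last term is at most $0.03\,\varepsilon$. By (4) and Theorem 4(b), $F_{\alpha_t}(X_{t-1})\le F_{\alpha_{t-1}}(X_{t-1})$. Therefore
$$\Phi_t-\Phi_{t-1}\le\frac1Q\sum_q\hat g^q\cdot u^q+3V^{1/4}\rho\sqrt{\chi_t}+0.03\,\varepsilon.$$
As $\|\hat g^q\|_\infty\le2$, Lemma 5 lets us replace $u^q$ by $v^q$ at cost $20\rho^2+10V^{1/4}\rho\sqrt{\chi_t}$. Writing $e_t$ for the error of this round and using (5),
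$$\Phi_t-\Phi_{t-1}\le e_t+20\rho^2+13V^{1/4}\rho\sqrt{\chi_t}+0.03\,\varepsilon.$$

Sum over $t$ and use $\rho^2T=\log m$, Cauchy–Schwarz and Lemma 6. On a good run,
$$\Phi_T\le2+20\log m+37\,V^{1/4}J\log m\sqrt{\log(2mT)}+0.08\,\varepsilon T.$$
Choose $T:=\lceil C\varepsilon^{-1}V^{1/4}\log^{5/2}(mV/\varepsilon)\rceil$ with $C$ a large constant. Then $\Phi_T\le\varepsilon T/8$. Since $\|X_T\|_1\ge T/2$, Theorem 4(a) shows that the returned strategy has $f(\theta)\le\ell+\varepsilon/4$.

*Choosing the level.* Run the procedure in parallel for every $\ell$ in a grid of $[-1,1]$ that contains both endpoints and has spacing at most $\varepsilon/4$.

- At the smallest level $\ell\ge\mathrm{val}$, no mixture can be returned. A good run thus returns $\theta$ with $f(\theta)\le\mathrm{val}+\varepsilon/2$.
- At the largest level $\ell<\mathrm{val}-\varepsilon/4$, a good run cannot return a strategy. It thus returns a mixture with $\min_j\bar a_j>\mathrm{val}-\varepsilon/2$. If there is no such level, any returned row is $\varepsilon/4$-optimal.

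Run $O(\log(2/\delta))$ independent copies at every level. With probability at least $1-\delta$, both of these levels have a good run. One further round evaluates $f$ at all returned strategies, and we output the best strategy and the best mixture. ∎

*Proof of Theorem 4.* Part (a) follows from the convexity of $f$, Jensen's inequality and $\mathbb EG=\mathbf 1$.

For (b), Appendix A couples $G$ and $G'$, with shapes $\alpha$ and $\alpha'$, so that $\mathbb E[G\mid G']=G'$. Conditional Jensen gives $\mathbb Ef(X\odot G')\le\mathbb Ef(X\odot G)$.

For (c), let $a:=a((X+u)\odot G)$. Since $a\cdot(X\odot G)\le f(X\odot G)$,
$$F_\alpha(X+u)\le F_\alpha(X)+A_\alpha(X+u)\cdot u+\sum_ju_j\,\mathbb E[(G_j-1)a_j].$$
Let $\tilde a$ be the centre of the first covering ball that contains $a$, and put $\beta_j:=\mathbb E[(G_j-1)\tilde a_j]$. Since $\mathbb E|G_j-1|\le2$, replacing $a$ by $\tilde a$ changes the last sum by at most $\varepsilon\|u\|_1/50$. By Cauchy–Schwarz, it remains to prove
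$$\sum_j\alpha_j\beta_j^2\le2V.\tag{6}$$

We use a PAC-Bayesian change of measure, related to the selection-bias bounds of Russo and Zou (2016). Let $\pi$ be the law of $\tilde a$. For a centre $z$ with $\pi_z>0$, put $\mu^z:=\mathbb E[G\mid\tilde a=z]$ and $t_j:=\alpha_j(1-1/\mu^z_j)$. Jensen's inequality and the gamma moment generating function give
$$e^{t\cdot\mu^z}\le\mathbb E\big[e^{t\cdot G}\,\big|\,\tilde a=z\big]\le\frac{\mathbb Ee^{t\cdot G}}{\pi_z}=\frac1{\pi_z}\prod_j(\mu^z_j)^{\alpha_j}.$$
Taking logarithms,
$$\sum_j\alpha_j\big(\mu^z_j-1-\log\mu^z_j\big)\le\log(1/\pi_z).$$
For each $j$, the numbers $\pi^{(j)}_z:=\pi_z\mu^z_j$ form a probability vector. Averaging the last inequality over $z\sim\pi$ yields
$$\sum_j\alpha_j\,\mathrm{KL}(\pi,\pi^{(j)})\le H(\pi)\le V.$$
Finally, $\beta_j=\sum_z(\pi^{(j)}_z-\pi_z)z_j$ with $|z_j|\le1$. Pinsker's inequality gives $\beta_j^2\le2\,\mathrm{KL}(\pi,\pi^{(j)})$, which proves (6). ∎

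## 4 Comparison with existing bounds

The table omits logarithmic factors. The third line concerns binary voters and reaches a constant fraction of a promised margin $\varepsilon$.

| Result | Rounds | Queries per round |
|---|---|---|
| Multiplicative weights (Freund and Schapire, 1999) | $\varepsilon^{-2}$ | $1$ |
| Cutting planes (Vaidya, 1996) | $m$ | $1$ |
| Bagged boosting (da Cunha et al., 2024) | $\varepsilon^{-2}/R$ | $e^{O(dR)}$ |
| **Theorem 1** | $V^{1/4}/\varepsilon$ | $\varepsilon^{-3}$ |
| **Theorem 3 (lower bound)** | $\min\{\varepsilon^{-2},V^{1/4}/\varepsilon\}$ | any polynomial |

For quasi-polynomially many rows, the number of rounds falls from $\varepsilon^{-2}$ to $\varepsilon^{-1}$. For $V=\varepsilon^{-2}$, it falls to $\varepsilon^{-3/2}$. The gain disappears at $V\approx\varepsilon^{-4}$. Beyond that point, polynomially many parallel queries save at most logarithmic factors over one query per round.

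## 5 Discussion and conclusion

The upper bound relies on three properties of the Dirichlet proxy. Its draws are valid mixed strategies. Its de-randomisation cost does not depend on the number of columns. Aggregation allows its shape to grow along with the strategy without increasing the potential.

Some limits of the results should be kept in mind.

- The algorithm saves rounds at the price of more oracle calls in total.
- The upper bound is proved for exact responses. The lower bounds for black-box weak learners show that some assumption on accuracy is needed.
- The lower bound uses real-valued payoffs, and concerns queries that are mixed strategies and outputs that are strategies or mixtures. It does not apply to oracles that accept signed weights, or to boosters that combine voters by other means than one weighted vote.

**Conclusion.** Up to logarithmic factors, (1) determines the parallel complexity of solving large zero-sum games by best responses. It remains to find the exact logarithmic factors, and the smallest batch size at which this number of rounds can be achieved.

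## A Properties of the Dirichlet and gamma distributions

If $\alpha_jG_j\sim\mathrm{Gamma}(\alpha_j,1)$, then $\mathbb Ee^{tG_j}=(1-t/\alpha_j)^{-\alpha_j}$ for $t<\alpha_j$.

**Aggregation.** Let $\Gamma$ and $\tilde\Gamma$ be independent gamma variables with shapes $\alpha_j$ and $\alpha'_j-\alpha_j$. Their sum $\Gamma'$ is gamma with shape $\alpha'_j$. The ratio $\Gamma/\Gamma'$ is independent of $\Gamma'$ and has mean $\alpha_j/\alpha'_j$. Hence $\mathbb E[\Gamma/\alpha_j\mid\Gamma']=\Gamma'/\alpha'_j$. Doing this independently in each coordinate gives the coupling used in Theorem 4(b).

**Lemma 7.** *Let $Y\in\mathbb R^m_{>0}$ and $p_j=Y_j(1+b_j)$ with $|b_j|\le1/2$. The density of $p\odot G$ relative to $Y\odot G$, evaluated at $Y\odot G$, is*
$$\omega=\prod_j(1+b_j)^{-\alpha_j}\exp\Big(\frac{\alpha_jb_jG_j}{1+b_j}\Big).$$
*It satisfies $\mathbb E\omega^2=\prod_j(1-b_j^2)^{-\alpha_j}\le\exp\big(\frac43\sum_j\alpha_jb_j^2\big)$.*

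*Proof.* The formula is a ratio of gamma densities with equal shapes. By the moment generating function, coordinate $j$ contributes
$$(1+b_j)^{-2\alpha_j}\Big(1-\frac{2b_j}{1+b_j}\Big)^{-\alpha_j}=(1-b_j^2)^{-\alpha_j}$$
to the second moment. Finally, $-\log(1-x)\le4x/3$ on $[0,1/4]$. ∎

## B Proof of the lower bound

As in Nemirovski (1994), the rows are arranged in levels, and each round can uncover only one new level. Making earlier levels stronger by a norm-like term appears in Garg et al. (2021). Random rows are used against concentrated queries by Karbasi and Larsen (2024) and Lyu et al. (2024). Our additional task is to make many blocks sequential while using few rows.

Set
$$n:=\Big\lfloor\min\Big\{\sqrt{\tfrac{V}{40\lambda}},\ \tfrac1{(64\varepsilon)^{2}}\Big\}\Big\rfloor,\qquad M:=\Big\lfloor\frac1{32\varepsilon\sqrt n}\Big\rfloor,\qquad T:=Mn,\qquad\gamma:=\frac1{8M\sqrt n}.$$
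Then $n\ge1$, $M\ge2$ and $4\varepsilon\le\gamma\le8\varepsilon$. Also $\sqrt n/(64\varepsilon)\le T\le\varepsilon^{-2}$, so $T$ is at least the number of rounds in Theorem 3 for a suitable $c$. Further set
$$D:=\Big\lceil\frac{\log M}{\log B}\Big\rceil,\qquad s:=10^5n^3\lambda BD,\qquad\zeta:=\frac{\gamma}{8(T+1)},\qquad P:=\lceil4/\zeta\rceil,\qquad k:=2\lambda.$$

### B.1 One block

Draw independent $z_1,\dots,z_n\sim N(0,I_s)$, and put $\tau_i:=4(n+1-i)\sqrt{2\lambda}$. *Table $i$* consists of $\lceil e^{\tau_i^2/2}\rceil$ vectors $\operatorname{sign}(z_i+z')\in\{\pm1\}^s$, each with a fresh $z'\sim N(0,I_s)$. Let $\varphi_i(x)$ be the maximum of $a\cdot x$ over table $i$.

**Lemma 8.**

(a) *For fixed $x\in\mathbb R^s$ and $i\le n$, with probability at least $1-3ne^{-\lambda}$, we have $\varphi_i(x)\ge0$ and $\varphi_i(x)\ge\varphi_{i'}(x)$ for all $i'>i$.*

(b) *With probability at least $1-2ne^{-12\lambda}$, there is $y\in\{0,1\}^s$ with $\varphi_i(y)\le-s/(7\sqrt n)$ for all $i$.*

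*Proof of (a).* Let $u_1<\dots<u_L$ be the values of $a\cdot x$ on $\{\pm1\}^s$. Define $\psi_l(z)\ge0$ by
$$e^{-\psi_l(z)^2/2}=\mathbb P_{z'}\{\operatorname{sign}(z+z')\cdot x\ge u_l\}.$$

We first check that $\psi_l$ is $1$-Lipschitz. Let $\|z-\tilde z\|_2=r$, and suppose that $\psi:=\psi_l(z)>r>0$. Hölder's inequality for the likelihood ratio of $N(\tilde z,I_s)$ to $N(z,I_s)$ gives, for every $p>1$,
$$\psi_l(\tilde z)^2\ge\frac{\psi^2}{p}-\frac{r^2}{p-1}.$$
The choice $p=\psi/(\psi-r)$ gives $\psi_l(\tilde z)\ge\psi-r$. This inequality is trivial when $\psi\le r$.

Let $\mathrm{med}_l$ be the smallest median of $\psi_l(z)$ for $z\sim N(0,I_s)$. By Gaussian concentration (Ledoux, 2001), $\psi_l(z)$ exceeds $\mathrm{med}_l+\sqrt{2\lambda}$ with probability at most $e^{-\lambda}$. The same bound holds for falling below $\mathrm{med}_l-\sqrt{2\lambda}$.

Let $l$ be the largest index with $\mathrm{med}_l\le\tau_i-2\sqrt{2\lambda}$. We claim that it exists and that $u_l\ge0$. The probabilities of $\{\operatorname{sign}(z+z')\cdot x\ge0\}$ at $z$ and at $-z$ sum to at least one. So the first index with a non-negative value has median at most $\sqrt{2\log2}\le\tau_i-2\sqrt{2\lambda}$, which proves the claim.

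Except with probability $e^{-\lambda}$, we have $\psi_l(z_i)\le\tau_i-\sqrt{2\lambda}$. In that case table $i$ contains no vector of value at least $u_l$ with probability at most
$$\exp\big(-e^{(\tau_i^2-\psi_l(z_i)^2)/2}\big)\le\exp(-e^\lambda)\le e^{-\lambda}.$$

If $l=L$, no later table can exceed $u_l$. Otherwise fix $i'>i$. Except with probability $e^{-\lambda}$,
$$\psi_{l+1}(z_{i'})\ge\tau_i-3\sqrt{2\lambda}\ge\tau_{i'}+\sqrt{2\lambda}.$$
In that case table $i'$ contains a vector of value above $u_l$ with probability at most
$$2e^{(\tau_{i'}^2-\psi_{l+1}(z_{i'})^2)/2}\le2e^{-\lambda}.$$
A union bound over $i'$ proves (a).

*Proof of (b).* Let $w_{ij}:=\mathbb E[\operatorname{sign}(z_{ij}+z'_j)\mid z_{ij}]$. These variables are independent and uniform on $[-1,1]$. Put $S_j:=\sum_iw_{ij}$, and let $y_j$ be the indicator of $S_j<0$.

We have $\mathbb ES_j^2=n/3$ and $\mathbb ES_j^4\le3(n/3)^2$. Hölder's inequality then gives $\mathbb E|S_j|\ge\sqrt n/3$. For a vector $a$ in any table, the variables $a_jy_j$ are independent over $j$. By symmetry their mean is
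$$-\frac{\mathbb E|S_j|}{2n}\le-\frac1{6\sqrt n}.$$
By Hoeffding's inequality, $a\cdot y>-s/(7\sqrt n)$ has probability at most $e^{-s/(3528n)}\le e^{-28n^2\lambda}$. There are at most $2ne^{16n^2\lambda}$ vectors in all, so a union bound proves (b). ∎

### B.2 Hiding a block

For $x\ge0$ and a set $\Omega$ of columns, write $x(\Omega):=\sum_{j\in\Omega}x_j$. Let $\mathrm{top}_r(x,\Omega)$ be the maximum of $x(S)$ over subsets $S\subset\Omega$ of size at most $r$.

**Lemma 9.** *Partition $\Omega$ into groups of size $P$, and form $U$ by choosing one uniform element independently from each group. For fixed $x\ge0$ with $x(\Omega)\le1$, with probability at least $1-e^{-\lambda}$,*
$$x(U)\le\mathrm{top}_k(x,\Omega)+\zeta.$$

*Proof.* The variable $W:=\sum_{j\in U}\min\{kx_j/\zeta,1\}$ is a sum of independent terms in $[0,1]$. Its mean is at most $k/(\zeta P)\le k/4$. Hence
$$\mathbb P\{W\ge k\}\le e^{-k+(e-1)k/4}\le e^{-\lambda}.$$
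If $W<k$, then fewer than $k$ elements of $U$ have $x_j\ge\zeta/k$, and the others have total mass at most $\zeta$. ∎

### B.3 Linking the blocks

Let $m:=s(BP)^D$. We attach a set $U_\sigma$ of columns to every word $\sigma$ of length at most $D$ over $\{1,\dots,B\}$. The empty word receives all columns.

If $\sigma$ has length less than $D$, split $U_\sigma$ in increasing order into $B$ equal *zones* $\Omega_{\sigma,1},\dots,\Omega_{\sigma,B}$. Split each zone into consecutive groups of size $P$. Form $U_{\sigma b}\subset\Omega_{\sigma,b}$ as in Lemma 9, with fresh randomness. Write $\Omega_{\sigma,>b}$ for the union of the zones after zone $b$.

Words of length $D$ receive disjoint sets of size $s$. We call the first $M$ of these words, in lexicographic order, the *leaves*. Each leaf $r$ receives independent tables from Section B.1, placed on $U_r$.

*Level $(r,i)$* consists of all vectors of the following form.

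- On $U_r$, the vector is a member of table $i$ of leaf $r$.
- For each prefix $\sigma b$ of $r$, it equals $1$ on at most $(B-b)k$ columns of $\Omega_{\sigma,>b}$. We call these entries *guards*.
- All its other entries are zero.

The regions used here are disjoint. For $x\ge0$, the maximum of $a\cdot x$ over this level is therefore
$$f_{r,i}(x)=\varphi_{r,i}(x|_{U_r})+\sum_{\sigma b\text{ prefix of }r}\mathrm{top}_{(B-b)k}(x,\Omega_{\sigma,>b}).\tag{7}$$
Number the levels $t=1,\dots,T$ lexicographically, and write $f_t$ for their maxima. Add a level $T+1$ containing only the zero vector.

**Lemma 10.** *Let $t\le T$, and let $x\in\Delta^m$ be a function of the levels before $t$ and of independent randomness. With probability at least $1-(3n+BD)e^{-\lambda}$, we have $f_t(x)\ge0$ and $f_{t'}(x)\le f_t(x)+\zeta$ for all $t'>t$.*

*Proof.* Let $t=(r,i)$. The pair $(x,U_r)$ is independent of tables $i,\dots,n$ of leaf $r$. By Lemma 8(a), except with probability $3ne^{-\lambda}$, the value $\varphi_{r,i}(x|_{U_r})$ is non-negative and is at least the value of every later table of that leaf. By (7), this gives $f_t(x)\ge0$. It also handles level $T+1$ and the later levels of leaf $r$.

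Next take a prefix $\sigma b$ of $r$, and let $b'>b$. The word $\sigma b'$ is not a prefix of any leaf up to $r$. The random choices that select $U_{\sigma b'}$ from its zone are therefore independent of $(x,\Omega_{\sigma,b'})$. There are at most $BD$ such words. By Lemma 9, except with probability $BDe^{-\lambda}$, all of them satisfy
$$x(U_{\sigma b'})\le\mathrm{top}_k(x,\Omega_{\sigma,b'})+\zeta.$$

Let $r'>r$ be a leaf, and let $\sigma$ be its longest common prefix with $r$. Then $r$ begins with $\sigma b$ and $r'$ begins with $\sigma b'$, for some $b'>b$. Outside $U_\sigma$, the two leaves have the same choices of guards. Inside $U_\sigma$, a vector of leaf $r'$ contributes at most
$$x(U_{\sigma b'})+\mathrm{top}_{(B-b')k}(x,\Omega_{\sigma,>b'})\le\mathrm{top}_{(B-b)k}(x,\Omega_{\sigma,>b})+\zeta.$$
The first term on the right appears in (7) for level $t$. The other terms of (7) arising inside $U_\sigma$ are non-negative. Hence $f_{r',i'}(x)\le f_t(x)+\zeta$ for every $i'$. ∎

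### B.4 Proof of Theorem 3

Replace each vector $a$ in level $t$ by the row $\frac12a-\zeta t\mathbf 1$, which lies in $[-1,1]^m$. Let $\mathcal A$ consist of the rows from levels $1,\dots,T$. Let $\mathcal A^+$ also contain the row from level $T+1$, which is $-\frac\gamma8\mathbf 1$. The oracle breaks ties lexicographically.

*Size.* We have $s\le\lambda\varepsilon^{-8}$, $BP\le\varepsilon^{-5}$ and $1\le D\le2\log(1/\varepsilon)/\log B$. So $m\le\lambda\varepsilon^{-13D}$, which gives the stated bound on $m$. In particular, $D=O(\lambda)$ and $\log(m+1)=O(\lambda^2)$. Counting tables and guards,
$$\log|\mathcal A^+|\le\log(2T+2)+16n^2\lambda+kBD\log(m+1)\le0.4V+O(B\lambda^4).$$
This is at most $V$ when $C$ is large enough.

*A good strategy exists.* Except with probability $2Te^{-12\lambda}\le0.01$, Lemma 8(b) holds at every leaf. Place the vector $y$ of each leaf on its set $U_r$, and divide by $sM$. The resulting vector $x^*$ has $\|x^*\|_1\le1$ and $\|x^*\|_\infty\le1/(sM)$. Any vector $a$ in levels $1,\dots,T$ has at most $kBD$ guards, so
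$$a\cdot x^*\le-\frac1{7M\sqrt n}+\frac{kBD}{sM}\le-\gamma.$$
Normalising $x^*$ gives a strategy $\theta^*$ such that
$$a\cdot\theta^*\le-\gamma/2\qquad\text{for every row }a\in\mathcal A.\tag{8}$$

*Each round uncovers at most one level.* Take an algorithm with at most $T-1$ rounds, padded to exactly $T-1$. If it outputs a strategy, regard that strategy as a query in round $T$.

Consider a modified interaction in which round $t$ is answered using only levels $1,\dots,t$. The queries of round $t$ then depend only on the levels before $t$ and on the algorithm's randomness. Lemma 10 therefore holds for all queries, except with probability
$$TQ(3n+BD)e^{-\lambda}\le4Q\varepsilon^{-4}e^{-\lambda}\le0.04.$$
On this event, the offsets $-\zeta t$ make every row from a level after $t$ strictly worse than the best row of level $t$, at each query of round $t$. By induction on $t$, the modified interaction coincides with the true one, for both $\mathcal A$ and $\mathcal A^+$.

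*Conclusion.* With probability at least $0.95$, this event and (8) both hold. We then have the following.

1. In the game $\mathcal A$, the output strategy satisfies $f(\theta)\ge\frac12f_T(\theta)-\zeta T\ge-\gamma/8$. By (8), $\mathrm{val}\le-\gamma/2$.
2. In the game $\mathcal A^+$, we have $\mathrm{val}\ge-\gamma/8$. All returned rows lie in $\mathcal A$, so (8) gives $\min_j\bar a_j\le\bar a\cdot\theta^*\le-\gamma/2$ for every mixture.

In both cases the error is at least $3\gamma/8>\varepsilon$. Averaging over the random construction gives, for each of the two tasks, a fixed game on which the algorithm succeeds with probability at most $1/20$. ∎
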